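# The dimension of optimal contrastive representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Encoders trained with the InfoNCE loss often use only a subspace of their output space. We show that the loss itself forces such a collapse. Suppose that the pointwise mutual information of nearby views exceeds the range of the logits. Then, among measurable encoders of all output dimensions, there is a best one, it is unique up to isometry, and its rank is bounded in terms of a covering number of the data. Once the output dimension exceeds a fixed multiple of this bound, every second-order stationary point is a copy of this encoder. For views related by diffusion for a short time $t$ on a closed $d$-manifold, the effective rank is of order $t^{-d/(d+2)}$. On homogeneous manifolds the exact rank has this order, and the optimal encoder is a smooth embedding.

## 1. Introduction

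Let $(X,\mu)$ be a probability space, whose points we think of as views of the data. A *positive pair* $(x,y_0)$ has both marginals equal to $\mu$ and a bounded symmetric density $p$ with respect to $\mu\otimes\mu$. The *negatives* $y_1,\dots,y_B$ are drawn independently from $\mu$. An *encoder* is a measurable map $f:X\to S^{m-1}\subset\mathbb R^m$, and its *kernel* is $K(x,y)=\langle f(x),f(y)\rangle$. At inverse temperature $\beta>0$, the InfoNCE loss [1, 2] is

$$L(f)=-\mathbb E\log\frac{e^{\beta K(x,y_0)}}{\sum_{i=0}^Be^{\beta K(x,y_i)}}.$$

We also allow $B=\infty$, by which we mean the limit of $L-\log B$, namely [3]

$$L(f)=-\beta\iint pK+\int\log Z,\qquad Z(x):=\int e^{\beta K(x,y)}\,d\mu(y).$$

Unmarked integrals and norms refer to $\mu$ or $\mu\otimes\mu$ and the corresponding $L^2$ spaces.

Let $\sigma_1\ge\dots\ge\sigma_m$ be the eigenvalues of $\int ff^{\top}$; they sum to one. The *rank* of $f$ is the number of nonzero $\sigma_j$, and its *effective rank* is $1/\sum_j\sigma_j^2$. We call $f$ *optimal* if no encoder, of any output dimension, has smaller loss. The *contrastive dimension* $r_*$ is the least rank of an optimal encoder, with $r_*=\infty$ if there is none. We ask when $r_*$ is finite and what determines its size.

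The question comes from the phenomenon of dimensional collapse [4, 5]. Jing, Vincent, LeCun, and Tian [5] found that many of the $\sigma_j$ essentially vanish in networks trained with InfoNCE. For linear networks they traced this to strong augmentation and to implicit regularization. Ziyin et al. [6] analyzed the landscape of linear models further. The theory of unrestricted encoders points the other way. Wang and Isola [3] showed that the term $\int\log Z$ is minimized by the uniform law on $S^{m-1}$, which has full rank. Minimizers of the spectral contrastive loss of HaoChen et al. [7] have rank $m$ whenever the operator with kernel $p$ has at least $m$ positive eigenvalues.

Minimizers of InfoNCE are understood mainly in two situations. With finitely many equally likely, disjoint classes, they are regular simplices [8, 9]. If $p$ is itself the softmax of the kernel of some encoder, they reproduce that encoder; see Zimmermann et al. [10], and Vock, Duchesnay, and Dufumier [11] for a realizability criterion on finite sets. In both situations a finite dimension is part of the hypothesis. To our knowledge, it has been open whether the loss ever stops rewarding additional dimensions for general continuous data.

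The loss is convex as a function of $K$ (see, e.g., [12]), so an encoder is a low-rank factorization in the sense of Burer and Monteiro [13]. Journée et al. [14] showed that a second-order stationary point of such a factorization is globally optimal *if* it is rank deficient. For a generic linear loss on $n$ points, rank deficiency holds once $m(m+1)/2>n$ [15], and the order $\sqrt n$ cannot be improved in general [16]. For $m$ independent of $n$, one has approximate optimality for linear losses [17], and exact optimality in synchronization problems whose solution has a prescribed small rank [18, 19].

We use the criterion of [14], as well as the device of summing the second variation over projected coordinate directions, as in [17–19]. The closest analogue of our result comes from geometry. Karpukhin and Stern [20] proved that certain harmonic maps from a manifold of dimension three to five into $S^k$ stop changing when $k$ is large. Like them, we regard the coordinates of the map as eigenfunctions of an operator that depends on the map.

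We need one more definition. For a bounded measurable $v:X\to\mathbb R^m$ with $\langle v,f\rangle=0$ pointwise, put $f_s=(f+sv)/|f+sv|$. We call $f$ *stable* if, for every such $v$, the function $s\mapsto L(f_s)$ has zero first derivative and nonnegative second derivative at $0$. Every local minimizer is stable.

Our hypothesis is the following. Put $h:=p+e^{2\beta}$. We assume that $X$ has a measurable partition into *cells* $X_1,\dots,X_N$, and that there are $a,b>0$, such that for every $i$,

$$p\ge e^{2\beta}+a\ \text{ on }X_i\times X_i,\qquad \sum_{j=1}^N\ \sup_{X_i\times X_j}h^2\le b^2. \tag{1}$$

If $X$ is a compact metric space and $p$ is continuous, then (1) holds for any sufficiently fine partition as soon as $\log p(x,x)>2\beta$ for all $x$. Here $\log p$ is the pointwise mutual information of two views, and $2\beta$ is the range of the logits $\beta K$. Thus (1) describes *weak* augmentation. Set

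$$\theta:=\frac{B}{B+e^{2\beta}}\quad(\theta:=1\text{ if }B=\infty),\qquad R:=N\Big(\frac b{\theta a}\Big)^2,\qquad m_0:=4(1+3\beta)^2R+4 .$$

**Theorem 1 (Finite contrastive dimension).** *Let $1\le B\le\infty$ and assume (1).*

*(a) An optimal encoder $f_*$ exists. It is unique up to null sets and linear isometries of the span of its values, and its rank satisfies $r_*\le R$.*

*(b) If $m\ge m_0$, then every stable encoder into $S^{m-1}$ is optimal.*

*For $B=\infty$, the condition on the marginals of $p$ is not needed.*

In particular, for every $m\ge r_*$, each minimizer in dimension $m$ takes its values in a great subsphere $S^{r_*-1}$.

We next determine how the dimension depends on the strength of the augmentation. Fix $d\ge2$, $\kappa\ge0$, and $i_0>0$. Let $\mathcal M$ be the class of closed, connected Riemannian $d$-manifolds with volume one, Ricci curvature at least $-(d-1)\kappa$, and injectivity radius at least $i_0$. For $M\in\mathcal M$ we take $\mu$ to be the volume measure, $p=p_t$ the heat kernel, and $B=\infty$.

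**Theorem 2 (Contrastive dimension of manifolds).** *There are $t_0,c,C>0$, depending only on $d,\kappa,i_0,\beta$, such that the following hold for all $M\in\mathcal M$ and $0<t\le t_0$.*

*(a) Condition (1) holds with $R\le Ct^{-d/2}$.*

*(b) The effective rank of $f_*$ lies between $c\,t^{-d/(d+2)}$ and $C\,t^{-d/(d+2)}$. Moreover, for $0<\delta<1$, we have $\sum_{j>k}\sigma_j\le\delta$ whenever $k\ge C\delta^{-d/2}t^{-d/(d+2)}$.*

*(c) The exact rank satisfies*

$$c\,t^{-d/(d+2)}\le r_*\le\begin{cases}C\,t^{-1/2}\log(1/t),&d=2,\\ C\,t^{-d^2/(2d+4)},&d\ge3.\end{cases}$$

By Weyl's law, the heat operator has on the order of $t^{-d/2}$ eigenvalues above $1/2$. These count the features that largely survive the augmentation. By (c), the optimal encoder uses only a vanishing fraction of that many dimensions.

The two bounds in (c) agree up to a logarithm for surfaces. For $d\ge3$ we do not close the gap in general, but we do so when $M$ is *homogeneous*, meaning that its isometry group acts transitively. This covers round spheres, flat tori, and rotation groups.

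**Theorem 3 (Contrastive dimension of homogeneous manifolds).** *In the setting of Theorem 2, if $M$ is homogeneous, then*

$$c\,t^{-d/(d+2)}\le r_*\le C\,t^{-d/(d+2)}.$$

*Moreover, there is $t_1=t_1(M,\beta)>0$ such that $f_*:M\to S^{r_*-1}$ is a smooth embedding for all $t\le t_1$.*

The three theorems are proved in Sections 2, 3, and 4.

### 1.1. Motivations from training on finite samples

Condition (1) does not involve $\mu$, so it passes to any sample. Given $x_1,\dots,x_n\in X$, consider the loss

$$L_n(z)=-\frac\beta{n^2}\sum_{i,j}p(x_i,x_j)\langle z_i,z_j\rangle+\frac1n\sum_i\log\Big(\frac1n\sum_je^{\beta\langle z_i,z_j\rangle}\Big),\qquad z\in(S^{m-1})^n.$$

**Proposition 1.** *Assume (1), and let $m\ge m_0$, with $\theta=1$. For every $n$ and every sample, each second-order stationary point of $L_n$ is a global minimizer and spans at most $R$ dimensions.*

*Proof.* Apply Theorem 1 with $B=\infty$ to $\{1,\dots,n\}$, with the uniform measure and the induced cells. ∎

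The dimension needed to remove spurious local minima therefore does not grow with the sample, and no genericity is required. The variables here are the outputs of the encoder. We make no claim about stationary points created by a particular network parametrization.

### 1.2. Examples: the contrastive dimensions of disjoint classes and the infinite cube

In both examples $B=\infty$. The first shows that the bound $R$ can be attained up to an additive constant.

**Proposition 2.** *Let $X=\{1,\dots,N\}$ with the uniform measure, where $N>e^{2\beta}$, and let $p(x,y)=N\mathbf 1_{x=y}$. Then $r_*=N-1$, and (1) holds with $R=N+O_\beta(1)$ as $N\to\infty$.*

*Proof.* Take singleton cells, $a=N-e^{2\beta}$, and $b^2=(N+e^{2\beta})^2+(N-1)e^{4\beta}$. By uniqueness, the optimal kernel is permutation invariant, so it has a single off-diagonal value $s\ge-1/(N-1)$. The loss increases with $s$. Hence $f_*$ is the regular simplex, as in [8]. ∎

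The second shows that the threshold $2\beta$ cannot be replaced by any number smaller than $\beta$.

**Proposition 3.** *For every $\delta>0$ there is a continuous density $p$ on a compact metric space such that $\log p(x,x)>\beta-\delta$ for all $x$ and $r_*=\infty$.*

*Proof.* Let $X=\{\pm1\}^{\mathbb N}$ with the uniform measure. Choose $c_j>0$ with $\sum c_j=1$ and $\beta^2\sum c_j^2<2\delta$. Put

$$K_0(x,y)=\sum_jc_jx_jy_j,\qquad p=e^{\beta K_0}\Big/\prod_j\cosh(\beta c_j).$$

Then $\log p(x,x)>\beta-\delta$. Since $L(f)=-\iint p\log(e^{\beta K}/Z)$, Gibbs' inequality gives $L(f)\ge-\iint p\log p$. Normalized truncations of $(\sqrt{c_j}\,x_j)_j$ approach this value.

Equality would force $K-K_0$ to depend on $x$ alone, and so, by symmetry, to be constant. This is impossible, because $K_0$ has infinite rank. ∎

## 2. Proof of Theorem 1

The coordinates of a stationary encoder solve an equation $Au=\omega u$, where $A$ is an integral operator and $\omega$ is a function. Such an equation can have many solutions if $\omega$ is small, and we have no pointwise lower bound for it. We will see that stability bounds the *integral* of $1/\omega$, after a small correction to $\omega$, and that this is enough.

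We use the same letter for a kernel and its integral operator.

### 2.1. Derivatives of the loss

Regard $L$ as a function on the convex set of symmetric kernels with $|K|\le1$. Write $L'[D]$ and $L''[D]$ for its first and second derivatives at $K$ in the direction of a bounded symmetric kernel $D$.

**Lemma 1.** *There is a symmetric kernel $A$, depending on $K$, such that*

$$L'[D]=-\beta\iint AD,\qquad \theta(p-e^{2\beta})\le A\le p. \tag{2}$$

*In particular, $|A|\le h$, and $A\ge\theta a$ on each $X_i\times X_i$. Furthermore, for some $c_0=c_0(\beta,B)>0$,*

$$c_0\Big\|D-\iint D\Big\|^2\le L''[D]\le\beta^2\iint hD^2. \tag{3}$$

*Proof.* First let $B<\infty$. Let $s_0,\dots,s_B$ be the softmax weights of the numbers $\beta K(x,y_i)$, and put $D_i=D(x,y_i)$. Then

$$L'[D]=-\beta\,\mathbb E\Big[(1-s_0)D_0-\sum_{i\ge1}s_iD_i\Big],\qquad L''[D]=\beta^2\,\mathbb E\sum_{i<l}s_is_l(D_i-D_l)^2 .$$

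Since $|K|\le1$, we have $1-s_0\ge\theta$ and $Bs_1\le\theta e^{2\beta}$. So (2) holds with $A$ the symmetrization of

$$p(x,y)\,\mathbb E[1-s_0\mid x,\,y_0=y]-B\,\mathbb E[s_1\mid x,\,y_1=y].$$

The sum in $L''$ is a variance, so it is at most $\sum_is_iD_i^2$. This gives the upper bound in (3). Keeping only the term $(i,l)=(0,1)$ and integrating over $y_1$ gives

$$L''[D]\ge 2c_0\int\operatorname{Var}_\mu D(x,\cdot)\,d\mu(x) \tag{4}$$

for a suitable $c_0>0$.

For $B=\infty$, put $q(x,y)=e^{\beta K(x,y)}/Z(x)\in[e^{-2\beta},e^{2\beta}]$. Then

$$A=p-Q,\qquad Q(x,y):=\tfrac12\big(q(x,y)+q(y,x)\big). \tag{5}$$

Also, $L''[D]$ is $\beta^2$ times the average over $x$ of the variance of $D(x,\cdot)$ under $q(x,\cdot)\mu$. Again (2), (4), and the upper bound in (3) follow.

Finally, decompose $D-\iint D=g(x)+g(y)+\tilde D(x,y)$, where $g$ has mean zero and $\tilde D$ has mean zero in each variable. The integral in (4) equals $\|g\|^2+\|\tilde D\|^2$, which is at least $\frac12\|D-\iint D\|^2$. ∎

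Now let $f$ be stable. The kernel of $f_s$ is

$$K+sD_v+s^2\Big(\langle v(x),v(y)\rangle-\tfrac12\big(|v(x)|^2+|v(y)|^2\big)K\Big)+O(s^3),$$

uniformly on $X\times X$, where $D_v(x,y):=\langle v(x),f(y)\rangle+\langle f(x),v(y)\rangle$. The first-order condition says that $Af$ is parallel to $f$ almost everywhere, that is,

$$Af=\omega f,\qquad \omega(x):=\int A(x,y)K(x,y)\,d\mu(y). \tag{6}$$

The second-order condition and (3) give

$$\iint A(x,y)\langle v(x),v(y)\rangle\le\int\omega|v|^2+\frac\beta2\iint hD_v^2 . \tag{7}$$

### 2.2. Counting eigenfunctions

The following count is of Birman–Schwinger type (cf. [21]).

**Lemma 2.** *Let $\gamma$ be a bounded measurable function and $\alpha>0$. Suppose that $\int\gamma\psi^2\ge\alpha(\int\psi)^2$ for every bounded $\psi\ge0$ supported in a single cell. Then $\gamma>0$ almost everywhere, and $\int_{X_i}\gamma^{-1}\le\alpha^{-1}$ for all $i$.*

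*Suppose also that $T$ is a kernel with*

$$|T(x,y)|\le h(x,y)+\int h(x,z)\,d\tau(z),$$

*where $\tau$ is a measure of total mass at most $s$. Then the bounded solutions of $Tu=\gamma u$ form a space of dimension at most $(1+s)^2Nb^2/\alpha^2$.*

*Proof.* Taking $\psi$ to be the indicator of $X_i\cap\{\gamma\le0\}$ shows that this set is null. Next take $\psi=\gamma^{-1}\mathbf 1_{X_i\cap\{\gamma>\delta\}}$. Then $\int\gamma\psi^2=\int\psi$, so $\int\psi\le1/\alpha$. Let $\delta\downarrow0$.

Put $d\nu=\gamma^{-1}d\mu$. Then $\nu(X)\le N/\alpha$, and (1) gives $\|h(\cdot,z)\|_{L^2(\nu)}\le b/\sqrt\alpha$ for every $z$. By Minkowski's inequality,

$$\|T\|_{L^2(\nu\otimes\nu)}\le(1+s)\,b\sqrt N/\alpha .$$

If $Tu=\gamma u$, then $\varphi=\gamma u$ satisfies $\int T(x,y)\varphi(y)\,d\nu(y)=\varphi(x)$. An operator on $L^2(\nu)$ that is the identity on a $k$-dimensional subspace has squared Hilbert–Schmidt norm at least $k$. ∎

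### 2.3. Stable encoders are rank deficient

**Lemma 3.** *If $m\ge m_0$ and $f:X\to S^{m-1}$ is stable, then $\sigma_m=0$.*

*Proof.* Rotate $f$ so that $\int f_if_j=\sigma_i\delta_{ij}$. Let $k=\lfloor4(1+3\beta)^2R\rfloor+1$, so that $k+3\le m$. Suppose that $\sigma_k>0$. We will perturb the three coordinates after the $k$-th and count the first $k$.

Put $g=(f_{k+1},f_{k+2},f_{k+3})$. Let $\zeta=g/|g|$ where $g\ne0$, and let $\zeta$ be a fixed unit vector elsewhere. Let $\Pi_x$ be the orthogonal projection of $\mathbb R^3$ onto $\zeta(x)^\perp$. For bounded $\psi$ and $l=1,2,3$, let $v_l(x)$ equal $\psi(x)\Pi_xe_l$ in these three coordinates and zero in the others. Then $\langle v_l,f\rangle=0$, and

$$\sum_l\langle v_l(x),v_l(y)\rangle=\big(1+\langle\zeta(x),\zeta(y)\rangle^2\big)\psi(x)\psi(y),$$

$$\sum_lD_{v_l}(x,y)^2=|\psi(x)\Pi_xg(y)+\psi(y)\Pi_yg(x)|^2\le2\psi(x)^2|g(y)|^2+2\psi(y)^2|g(x)|^2 .$$

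Suppose $\psi\ge0$ is supported in one cell, and sum (7) over $l$. Since $A\ge\theta a$ there, we obtain

$$\theta a\Big(\int\psi\Big)^2\le2\int(\omega+\varepsilon)\psi^2,\qquad \varepsilon(x):=\beta\int h(x,z)|g(z)|^2\,d\mu(z).$$

So the first hypothesis of Lemma 2 holds with $\gamma=\omega+\varepsilon$ and $\alpha=\theta a/2$.

To absorb $\varepsilon$ into the operator, define

$$T(x,y)=A(x,y)+\varepsilon(x)\sum_{j\le k}\frac{f_j(x)f_j(y)}{\sigma_j}.$$

By (6) and orthogonality, $Tf_j=\gamma f_j$ for $j\le k$. Since $|f|=1$, the last sum is at most $1/\sigma_k$ in absolute value. Thus $T$ satisfies the second hypothesis of Lemma 2 with $d\tau=\beta\sigma_k^{-1}|g|^2d\mu$. The mass of $\tau$ is

$$\beta(\sigma_{k+1}+\sigma_{k+2}+\sigma_{k+3})/\sigma_k\le3\beta .$$

As $f_1,\dots,f_k$ are linearly independent, Lemma 2 gives $k\le4(1+3\beta)^2R$. This contradicts the choice of $k$. Hence $\sigma_k=0$, and so $\sigma_m=0$. ∎

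### 2.4. Final steps

*Proof of Theorem 1.* Let $m\ge m_0$ and let $f$ be stable. By Lemma 3 we may assume $f_m=0$. For $v=\psi e_m$ we have $D_v=0$, so (7) becomes

$$\langle\psi,A\psi\rangle\le\int\omega\psi^2\qquad\text{for all bounded }\psi. \tag{8}$$

Let $\tilde f$ be an encoder of any dimension, with kernel $\tilde K$. Summing (8) over its coordinates gives $\iint A\tilde K\le\int\omega=\iint AK$. By convexity and (2),

$$L(\tilde f)\ge L(f)-\beta\iint A(\tilde K-K)\ge L(f).$$

This proves (b).

By (8), Lemma 2 also applies with $\gamma=\omega$, $\alpha=\theta a$, $T=A$, and $s=0$. It gives

$$\operatorname{rank}f\le R,\qquad \omega>0\ \text{a.e.},\qquad\int_{X_i}\omega^{-1}\le(\theta a)^{-1}. \tag{9}$$

An optimal encoder remains stable when zero coordinates are appended. So (6), (8), and (9) hold for every optimal encoder.

For existence, fix an integer $m\ge m_0$, and let $L_*$ be the infimum of $L$ over all dimensions. Every encoder is a uniform limit of finite-valued ones. Given a finite-valued encoder $\tilde f$, consider the finite partition generated by $\tilde f$ and the cells, discarding null parts. On encoders that are constant on the parts, $L$ is the InfoNCE loss of a finite space. The density of that space is obtained by averaging $p$, so it still satisfies (1).

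This finite problem has a minimizer in dimension $m$, by compactness. By (b), its loss is at most $L(\tilde f)$. Hence there are encoders $f^{(n)}$ into $S^{m-1}$, with kernels $K_n$, such that $L(f^{(n)})\to L_*$.

The kernel $(K_n+K_l)/2$ belongs to the encoder $(f^{(n)},f^{(l)})/\sqrt2$, so its loss is at least $L_*$. The lower bound in (3) then shows that $K_n-\iint K_n$ is a Cauchy sequence in $L^2$. Pass to a subsequence along which $\iint K_n$ converges and $f^{(n)}$ converges weakly to some $f_*$. Then $K_n$ converges in $L^2$, and testing against product functions identifies the limit as $\langle f_*(x),f_*(y)\rangle$.

All these operators have rank at most $m$, so their traces converge as well. Thus $\int|f_*|^2=1$, and $f^{(n)}\to f_*$ strongly. It follows that $f_*$ is an encoder, and $L(f_*)=L_*$ by (2).

If $K$ and $\tilde K$ are the kernels of two optimal encoders, the same midpoint argument shows that $K-\tilde K$ is constant. Both have trace one, so the constant is zero. Two encoders with the same kernel differ by a linear isometry between their spans. This proves (a).

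The marginals of $p$ were used only in the case $B<\infty$ of Lemma 1. ∎

## 3. Proof of Theorem 2

In this section, $c$ and $C$ denote positive constants depending only on $d,\kappa,i_0,\beta$, and $t$ is small in terms of the same data. Put

$$\rho:=t^{1/(d+2)},\qquad\eta:=\rho^d=t/\rho^2,\qquad\text{so that}\quad(\eta/t)^{d/2}=1/\eta .$$

Let $\{\varphi_j\}$ be an orthonormal basis of Laplacian eigenfunctions, with eigenvalues $\lambda_j\ge0$. The operator $P$ with kernel $p_t$ satisfies $P\varphi_j=e^{-t\lambda_j}\varphi_j$.

### 3.1. Heat kernel bounds

We use the following classical estimates. Part (i) consists of Croke's and Bishop's inequalities. Part (ii) is the Li–Yau bound, made uniform over $\mathcal M$ by means of (i), as in Bates [22]. Part (iii) consists of the Cheeger–Yau lower bound and the Li–Yau Harnack inequality.

**Theorem 4 (Croke [23]; Li–Yau [24]; Cheeger–Yau [25]).** *For $M\in\mathcal M$, $x,x',y\in M$, and $r,t\in(0,1]$:*

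*(i) every ball of radius $r$ has volume between $cr^d$ and $Cr^d$;*

*(ii) $p_t(x,y)\le Ct^{-d/2}\exp(-\operatorname{dist}(x,y)^2/5t)$;*

*(iii) if $\operatorname{dist}(x,x')\le2\sqrt t$, then $p_t(x,x')\ge ct^{-d/2}$ and $p_t(x,y)\le Cp_{2t}(x',y)$.*

The upper bound in (i) extends to all $r$, since $\mu(M)=1$. Also, $p_s(x,x)$ decreases in $s$. Hence, for all $s,\Lambda>0$,

$$\int p_t(x,y)\operatorname{dist}(x,y)^2d\mu(y)\le Ct,\qquad p_s(x,x)\le C(1+s^{-d/2}), \tag{10}$$

$$\#\{j:\lambda_j\le\Lambda\}\le e\int p_{1/\Lambda}(x,x)\,d\mu(x)\le C(1+\Lambda^{d/2}). \tag{11}$$

*Proof of Theorem 2(a).* Take as cells the Voronoi cells of a maximal $\sqrt t$-separated set. Each has diameter at most $2\sqrt t$ and volume at least $ct^{d/2}$, so $N\le Ct^{-d/2}$. By (iii), we may take $a=ct^{-d/2}$ for small $t$.

At most $Cn^d$ cells come within distance $n\sqrt t$ of a given cell. So by (ii), the sum in (1) is at most

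$$2Ne^{4\beta}+Ct^{-d}\sum_{n\ge1}n^de^{-2(n-1)^2/5}\le Ct^{-d}.$$

Thus we may take $b\le Ca$, and $R\le Ct^{-d/2}$. ∎

### 3.2. The effective rank

For an encoder $f$, put $\bar f=\int f$, $\hat f_j=\int f\varphi_j$, and

$$E(f):=\iint p_t(1-K)=\frac12\iint p_t\,|f(x)-f(y)|^2=\sum_j(1-e^{-t\lambda_j})|\hat f_j|^2 .$$

Note that $|\bar f|^2=\iint K$ and $\|K\|^2=\sum_j\sigma_j^2$.

**Lemma 4.** *The optimal encoder satisfies $E(f_*)+|\bar f_*|^2+\|K\|^2\le C\eta$.*

*Proof.* Let $f$ be any encoder. By Taylor's formula in $\beta$,

$$\log Z(x)=\beta\langle f(x),\bar f\rangle+\tfrac12\beta^2V(x),$$

where $V(x)$ is the variance of $K(x,\cdot)$ under a measure whose density lies in $[e^{-2\beta},e^{2\beta}]$. So $\int V$ is within a factor $e^{2\beta}$ of $\|K\|^2-\int\langle f,\bar f\rangle^2$. Since $\int\langle f,\bar f\rangle^2\le\min(|\bar f|^2,\|K\|^2)$, it follows that

$$c\big(E(f)+|\bar f|^2+\|K\|^2\big)\le L(f)+\beta\le C\big(E(f)+|\bar f|^2+\|K\|^2\big).$$

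It therefore suffices to exhibit one encoder satisfying the bound.

Let $\{x_i\}$ be a maximal $\rho$-separated set, and put $\xi_i(x)=(2-\operatorname{dist}(x,x_i)/\rho)_+$. Then $|\xi|\ge1$, and at most $C$ of the $\xi_i$ are nonzero at any point. So $f=\xi/|\xi|$ is $C/\rho$-Lipschitz, and $E(f)\le Ct/\rho^2$ by (10). Its kernel vanishes when $\operatorname{dist}(x,y)\ge4\rho$, so $|\bar f|^2+\|K\|^2\le C\rho^d$. ∎

From now on $f=f_*$.

*Proof of Theorem 2(b).* By Lemma 4, the effective rank $\|K\|^{-2}$ is at least $c/\eta$.

Write $E(f)\le C_1\eta$, and set $\Lambda=2C_1\eta/(\delta t)$. If $t\Lambda\le1$, then

$$\sum_{\lambda_j>\Lambda}|\hat f_j|^2\le\frac{2E(f)}{t\Lambda}\le\delta .$$

The rest of the expansion of $f$ takes values in the span of the $\hat f_j$ with $\lambda_j\le\Lambda$. By (11), this span has dimension at most $C\delta^{-d/2}/\eta$, which proves the tail bound. If $t\Lambda>1$, then $\delta^{-d/2}/\eta\ge ct^{-d/2}$, and the tail is zero by part (a).

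Taking $\delta=1/2$, we find $k\le C/\eta$ with $\sum_{j\le k}\sigma_j\ge1/2$. Hence

$$\|K\|^2\ge\frac1{4k}\ge c\eta. \tag{12}$$

This is the upper bound for the effective rank. ∎

### 3.3. The multiplier is close to one

By (5), equation (6) now reads

$$\omega f=Pf-Qf. \tag{13}$$

From the definition of $q$,

$$|q(x,y)-1|\le C|K(x,y)|+C\int|K(x,z)|\,d\mu(z).$$

Also, $\sigma_1\le\|K\|$. So Lemma 4 gives, for every unit vector $e$,

$$\|Q-1\|\le C\eta^{1/2},\qquad\|\langle e,f\rangle\|\le\sigma_1^{1/2}\le C\eta^{1/4}. \tag{14}$$

Here $Q-1$ denotes the kernel $Q(x,y)-1$.

**Lemma 5.** *Put $w=(\omega^{-1}-1)_+$. Then $\int|1-\omega|\le C\eta$ and $\int w\le C\eta$.*

*Proof.* By the definition of $\omega$,

$$1-\omega(x)=\int p_t(1-K)\,d\mu(y)+\langle f(x),\bar f\rangle+\int(Q-1)K\,d\mu(y).$$

By Lemma 4 and (14), it follows that

$$\int|1-\omega|\le C\eta+C\eta^{1/4}|\bar f|. \tag{15}$$

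Since $|\bar f|\le C\eta^{1/2}$, the right side is at most $C\eta^{3/4}$. Integrating (13) gives

$$\bar f=\int(1-\omega)f-\iint(Q(x,y)-1)f(y),$$

so $|\bar f|\le C\eta^{3/4}$ by (14). Inserting this in (15) proves the first claim.

Where $\omega\ge1/2$, we have $w\le2|1-\omega|$. It remains to integrate $\omega^{-1}$ over $\{\omega<1/2\}$. Call a cell *bad* if it meets this set in positive measure. By (14), $|Qf|\le C\eta^{1/4}\le1/4$ everywhere. So by (9) and (13), a bad cell contains a point $x$ with $|Pf(x)|\le3/4$. At this point,

$$\frac12\iint p_t(x,y)p_t(x,z)|f(y)-f(z)|^2\,d\mu(y)\,d\mu(z)=1-|Pf(x)|^2\ge\frac7{16}.$$

By Theorem 4(iii), and the same identity for $p_{2t}$, we get $1-|P^2f|^2\ge c$ on the whole cell. On the other hand,

$$\int(1-|P^2f|^2)=\sum_j(1-e^{-4t\lambda_j})|\hat f_j|^2\le4E(f)\le C\eta .$$

So there are at most $C\eta t^{-d/2}$ bad cells. By (9), each contributes at most $1/a\le Ct^{d/2}$ to $\int\omega^{-1}$. ∎

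### 3.4. Final steps

*Proof of Theorem 2(c).* The lower bound follows from (b), since the rank is at least the effective rank.

For the upper bound, let $\tilde P$, $\tilde Q$, and $J$ be the operators whose kernels are $p_t$, $Q-1$, and $1$, respectively, divided by $\sqrt{\omega(x)\omega(y)}$. They are Hilbert–Schmidt by (9), and $J$ is positive semidefinite. By (13), the functions $\xi=\sqrt\omega\,\langle e,f\rangle$ form an $r_*$-dimensional space on which

$$\tilde P\xi=\xi+J\xi+\tilde Q\xi .$$

Since $\omega^{-1}\le1+w$ and $Q$ is bounded, (14) and Lemma 5 give $\|\tilde Q\|_{HS}^2\le C\eta$. Thus $\tilde Q$ has at most $C/\eta$ eigenvalues below $-\eta$. Restricting $\xi$ to be orthogonal to the corresponding eigenfunctions, we see that $\tilde P$ has at least $r_*-C/\eta$ eigenvalues in $[1-\eta,\infty)$.

Now $\tilde P=YY^*$ for the Hilbert–Schmidt operator $Y=\omega^{-1/2}P^{1/2}$, and $Y^*Y$ has the same nonzero eigenvalues. So on a space of dimension at least $r_*-C/\eta$,

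$$(1-\eta)\|u\|^2\le\|Yu\|^2\le\langle u,Pu\rangle+\int w\,(P^{1/2}u)^2 .$$

Let $\mathcal H$ be the closed span of the $\varphi_j$ with $t\lambda_j>4\eta$. Its codimension is at most $C/\eta$, by (11), and $I-P\ge2\eta$ on it. Hence there is a subspace $W\subset\mathcal H$, with $\dim W\ge r_*-C/\eta$, on which

$$\tfrac12\langle u,(I-P)u\rangle\le\int w\,(P^{1/2}u)^2 .$$

This says that the operator $w^{1/2}P^{1/2}(I-P)^{-1/2}$ on $\mathcal H$ has at least $\dim W$ singular values of size at least $2^{-1/2}$. Computing its Hilbert–Schmidt norm, we obtain

$$\dim W\le2\int w(x)\sum_{t\lambda_j>4\eta}\frac{\varphi_j(x)^2}{e^{t\lambda_j}-1}\,d\mu(x).$$

For $s>4\eta$ we have

$$\frac1{e^s-1}=\sum_{n\ge1}e^{-ns}\le\sum_{n\ge1}e^{-2n\eta}e^{-ns/2}.$$

So the sum over $j$ is at most $\sum_ne^{-2n\eta}p_{nt/2}(x,x)$. By (10) and Lemma 5,

$$r_*\le\frac C\eta+C\eta\,t^{-d/2}\sum_{n\ge1}e^{-2n\eta}n^{-d/2}.$$

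The series is $O(\log(1/t))$ for $d=2$ and bounded for $d\ge3$. Since $\eta t^{-d/2}=t^{-d^2/(2d+4)}\ge1/\eta$, the claim follows. ∎

**Remark.** The loss in (c) comes from knowing that $1-\omega\le C\eta$ only on average. A pointwise bound would give $\|Yu\|^2\le(1+C\eta)\langle u,Pu\rangle$, and hence $r_*\le C/\eta$ by (11). We do not know whether such a bound holds throughout $\mathcal M$.

## 4. Proof of Theorem 3

We keep the notation of Section 3, and we use the following result.

**Theorem 5 (Karcher [26]).** *For each closed Riemannian manifold there is $\delta_0>0$ with the following property. If a probability measure $\nu$ is supported in a ball of radius $\delta_0$, then $y\mapsto\int\operatorname{dist}(x,y)^2d\nu(x)$ has a unique minimizer.*

*Proof of Theorem 3.* Let $G$ be the isometry group of $M$, a compact Lie group. Let $U$ be the span of the coordinates of $f:M\to S^{r_*-1}$. By uniqueness in Theorem 1, $K$ is $G$-invariant. So its range $U$ is a finite-dimensional invariant subspace of $L^2(M)$, and therefore consists of smooth functions.

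Thus $f$ is smooth, and $f(gx)=\pi(g)f(x)$ for an orthogonal representation $\pi$ of $G$. The functions $Z$ and $\omega$ are invariant, hence constant, and $\omega\ge1-C\eta$ by Lemma 5.

The kernel $Q=e^{\beta K}/Z$ is now positive semidefinite, by the Schur product theorem. So (13) gives

$$\langle u,Pu\rangle\ge(1-C\eta)\|u\|^2\qquad(u\in U).$$

By the min–max principle and (11), $r_*\le\#\{j:t\lambda_j\le C\eta\}\le C/\eta$. The lower bound is contained in Theorem 2.

For the embedding, we first show that $K^2$ concentrates near the diagonal. Constants may now depend on $M$. By (8), the operator $H=\omega I-P+Q$ is positive semidefinite. Since $P1=Q1=1$, we have $H1=\omega1$. Hence $\langle u,Hu\rangle\ge\omega(\int u)^2$ for all $u$. As $Hf=0$, this gives $\bar f=0$, and so $Z\ge1$ by Jensen's inequality.

Let $\psi=\operatorname{dist}(\cdot,z)$ for some $z\in M$, and put $\Psi(x,y)=\frac12(\psi(x)-\psi(y))^2$. Then

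$$\iint(p_t-Q)K\Psi=\sum_i\langle\psi f_i,H(\psi f_i)\rangle\ge\omega\Big|\int\psi f\Big|^2 .$$

We have $Ke^{\beta K}\ge K+\beta e^{-\beta}K^2$. Also, $\iint K\Psi=-|\int\psi f|^2$, because $\bar f=0$. Combining these facts with (10) and (14), we find

$$c\iint K^2\Psi\le\iint p_t\Psi+(Z^{-1}-\omega)\Big|\int\psi f\Big|^2\le Ct+C\eta^{3/2}.$$

Take $\delta_0$ from Theorem 5, and let $z$ range over a finite $\delta_0/8$-net. If $\operatorname{dist}(x,y)\ge\delta_0/2$, then $|\psi(x)-\psi(y)|\ge\delta_0/4$ for one of these $z$. Therefore

$$\iint_{\operatorname{dist}(x,y)\ge\delta_0/2}K^2\le C(t+\eta^{3/2})=o(\eta)\qquad(t\to0). \tag{16}$$

Next we show that the fibers of $f$ are small. Fix $x_0\in M$, and let $\Gamma=\{g\in G:\pi(g)f(x_0)=f(x_0)\}$. This is a closed subgroup containing the stabilizer $G_{x_0}$, and the fiber through $x_0$ is $\Gamma x_0$.

Suppose that $\operatorname{dist}(x_0,\gamma_0x_0)\ge\delta_0$ for some $\gamma_0\in\Gamma$. If $g$ is Haar distributed on $G$, then $y=gx_0$ and $y'=g\gamma_0x_0$ both have law $\mu$. They satisfy $f(y)=f(y')$ and $\operatorname{dist}(y,y')\ge\delta_0$. So for every $x$ we have $K(x,y)=K(x,y')$, and at least one of $y,y'$ is at distance at least $\delta_0/2$ from $x$. The left side of (16) is then at least $\frac12\|K\|^2$. For small $t$, this contradicts (12).

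Hence $\Gamma x_0$ lies in the ball of radius $\delta_0$ about $x_0$. Apply Theorem 5 to the $\Gamma$-invariant probability measure on this orbit. The minimizer $y$ is fixed by $\Gamma$, so

$$G_{x_0}\subset\Gamma\subset G_y .$$

The two stabilizers are conjugate compact Lie groups, so they have the same dimension and the same number of components. They are therefore equal, and $\Gamma x_0=\{x_0\}$.

Thus $f$ is injective. By equivariance its differential has constant rank, so $f$ is an immersion. Since $M$ is compact, $f$ is a smooth embedding. ∎
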